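# The Smallest Exact Neighborhoods for the Traveling Salesman Problem in Normed Spaces of Dimension d ≥ 2 Have Size 2^{Θ(n·min(d, log n))}

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider neighborhood search for the symmetric Traveling Salesman Problem, with neighborhoods fixed before the instance is seen. If the n cities are distinct points of a normed space of dimension d ≥ 2, the smallest neighborhoods for which every local optimum is global have size 2^{Θ(n·min(d, log n))}. The constants depend neither on d nor on the norm. In Euclidean space, or any ℓ_p space, of dimension at least a large constant times log n, each neighborhood must contain (n!)^{1−o(1)} tours.

## I. Introduction

A neighborhood search algorithm for the Traveling Salesman Problem (TSP) is exact if it can stop only at an optimal tour. Weiner, Savage and Bagchi (11) proved that exactness for all symmetric n-city problems requires neighborhoods of at least ((n−2)/2)! tours. Their proof assigns link lengths freely, and they expected other reasonable classes of problems to behave in much the same way.

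This paper settles the matter, up to a constant factor in the exponent, when the cities are distinct points of a normed space. For every norm in every dimension d ≥ 2, and all large n, the smallest exact neighborhoods have size between

$$2^{c\,n\min(d,\log n)}\qquad\text{and}\qquad 2^{C\,n\min(d,\log n)},$$

where c and C are absolute positive constants. Exponentially many neighbors are therefore needed already in the Euclidean plane. They also suffice in any fixed dimension, so the factorial bound fails there. Growth of the form n^{Ω(n)} occurs precisely when d = Ω(log n).

In the ℓ_p spaces of dimension at least C log n we prove the stronger bound

$$(cn/\log n)^n=(n!)^{1-o(1)}.$$

This is roughly the square of the bound in (11), and it holds on a much smaller class of problems. It also holds when every distance is 1 or 2.

Section II gives the definitions and discusses earlier work. Section III proves the upper bound. In section IV we identify tours that an exact neighborhood cannot omit, and in section V we count them. The combinatorial constructions are in the appendix.

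## II. The TSP and Neighborhood Search on Restricted Parameter Sets

A *tour* is a Hamiltonian circuit on n cities, regarded as a set of links. A *parameter* assigns a length to each link, and the cost of a tour is the total length of its links. A *neighborhood structure* N assigns a set N(s) of tours to each tour s, without reference to the parameter. The tour s is locally optimal if no member of N(s) is cheaper.

**Definition:** N is *exact* for a set of parameters if, for each parameter in the set, every locally optimal tour is optimal. It is exact for a real normed space X if it is exact for the parameters obtained by placing the cities at distinct points of X.

As in (11), complexity is measured by the size of the neighborhoods. This bounds from below the running time of any search that examines the neighbors of its final tour one at a time.

The published lower bounds known to us for the symmetric problem have the order n^{n/2+o(n)} found in (11), and they place no restriction on the dimension. For the asymmetric problem with arbitrary lengths, Sarangarajan (10) showed that a tour has Ω((n−2)! log n) neighbors on the tour polytope. Papadimitriou and Steiglitz (9) showed that no exact neighborhood for the general problem can be searched in polynomial time unless P = NP. Our bounds are unconditional. They contrast with the real-RAM algorithm of de Berg, Bodlaender, Kisfaludi-Bak and Kolay (2), which solves the Euclidean problem in fixed dimension d in time 2^{O(n^{1−1/d})}.

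A *2-change* replaces two links of a tour by two others. A tour is *2-optimal* if no 2-change makes it cheaper. On a line every 2-optimal tour is optimal (3), so our lower bound needs d ≥ 2.

Several of our tools are familiar. Lemma 1 is a form of the packing argument of Chandra, Karloff and Tovey (4), which also appears in (2). The tree in section III is a net-tree, as in (6). Lemma 2 is the necessity argument of (11), and our ring graphs are the primary changes of that paper with their common links subdivided. Lemma 3 uses the control zones of (8), and drawing Hamiltonian circuit gadgets on a grid is standard (7). Lemma 8 is a volume argument of the kind used in (1). Lemma 9 belongs to the study of contact dimension (5).

We use three standard facts.

* **Volume bound.** In a k-dimensional normed space, a ball of radius R contains at most (1+2R/δ)^k points with mutual distances at least δ.
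* **Auerbach's lemma.** Every finite-dimensional normed space has coordinates in which ‖y‖_∞ ≤ ‖y‖ ≤ ‖y‖_1.
* **Vizing's theorem.** The edges of a simple graph of maximum degree Δ can be partitioned into Δ+1 matchings.

Logarithms are to base 2, and all implied constants are absolute. Two ordered pairs of tours are *isomorphic* if a renaming of the cities carries one to the other.

## III. A Theorem Concerning Exactness in Dimension d

We shall describe any two 2-optimal tours of one problem, up to isomorphism, by O(d) bits per city. The cities may lie at arbitrarily many scales of distance. The following lemma limits the number of links that pass from one scale to the next.

**Lemma 1:** Orient a 2-optimal tour in a d-dimensional normed space. At most 3^d links of length greater than 4r have their tails in a given ball of radius r. The same is true of heads.

**Proof:** Let a→b and a′→b′ be two such links, with lengths l ≤ l′ and unit directions u and u′. Their heads lie outside the ball, so the four cities are distinct. If ‖u−u′‖ ≤ 1, then

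$$\|a-a'\|+\|b-b'\|\le 2r+\bigl(2r+l\|u-u'\|+l'-l\bigr)\le 4r+l'<l+l'.$$

The 2-change that inserts aa′ and bb′ would then be an improvement. Hence the directions are more than 1 apart, and the volume bound applies. For heads, reverse the orientation. QED

**Theorem 1:** There is an absolute constant C with the following property. For all n ≥ 4 and d ≥ 1 there is a single neighborhood structure N, exact for every d-dimensional normed space, such that

$$|N(s)|\le 2^{C\,n\min(d,\log n)}\quad\text{for every tour } s.$$

**Proof:** If 82^d > n, then log n ≤ 7d, and we let N(s) contain all tours. Assume from now on that 82^d ≤ n.

Call (s,s′) *compatible* if both tours are 2-optimal for some placement of the cities at distinct points of some d-dimensional normed space. Let N(s) consist of the 2-changes of s and all s′ compatible with s. A locally optimal s is 2-optimal, and so is an optimal tour. The optimal tour therefore belongs to N(s), and N is exact.

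A tour has 2n automorphisms, so each isomorphism class of compatible pairs contributes at most 2n tours to N(s). It suffices to show that there are 2^{O(dn)} classes. Fix a compatible pair, with its norm and its point set P. Orient both tours, and scale P so that all distances exceed 20.

*The tree.* Put P_0 = P. For j ≥ 1, let P_j be a maximal subset of P_{j−1} with mutual distances greater than 2^j. The nodes of level j are the pairs (v,j) with v ∈ P_j, up to the first level that has a single node. The parent of (v,j) is (w,j+1), where w is a point of P_{j+1} nearest to v. Thus ‖v−w‖ ≤ 2^{j+1}. The leaves are the cities, and a city is within 2^{j+1} of its ancestor of level j.

Two distinct nodes of level j are *close* if their distance is at most 20·2^j. A node is *crowded* if it is close to another, and *isolated* otherwise. The root and the leaves are isolated. By the triangle inequality, siblings are close, and the parents of close nodes are equal or close.

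There are at most 12n crowded nodes. To see this, suppose that (v,j) is close to (w,j) and that v ∈ P_{j+6}. Then w ∉ P_{j+6}, and no other point of P_{j+6} is within 20·2^j of w, because 40 < 64. So level j has at most 2|P_j∖P_{j+6}| crowded nodes. Each city belongs to at most six of the sets P_j∖P_{j+6}, which gives the claim.

Form the *reduced tree* by contracting every edge that joins two isolated nodes. An isolated node other than the root is an only child, so only vertical paths are contracted, and the leaves still correspond to the cities. Each remaining isolated node is either the root or the only child of a crowded node. The reduced tree therefore has at most 24n+1 nodes.

The *anchor* of a crowded node is its nearest isolated ancestor. Following parents upward shows that close nodes have the same anchor.

*The digits.* Use Auerbach coordinates. In the ball of radius 5/2 about the origin, take a maximal set with mutual distances at least 1/8. Round its coordinates to multiples of 1/(4d), which moves each point by at most 1/8, and call the result Z.

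Then |Z| ≤ 41^d, and every point of the ball is within 1/4 of Z. In particular, every linear functional of norm one takes a value at least 9/4 on Z. Hence conv Z contains the ball of radius 2, and it is contained in the ball of radius 3. Over all norms, the number of possible sets Z is at most

$$(24d+1)^{d\,41^d}\le 2^{3d\,82^d}\le 2^{3dn}.$$

Working downward, we give each node x = (v,j) a point q(x) with ‖q(x)−v‖ ≤ 2^j/4. If x is isolated, put q(x) = v. If x is crowded and has parent y, then ‖v−q(y)‖ ≤ (5/2)2^j. We can therefore choose a *digit* z(x) ∈ Z for which

$$q(x)=q(y)+2^j z(x)$$

has the required accuracy.

Let x and x′ be crowded nodes of level j with the same anchor. Write x_i and x′_i for their i-th ancestors, with x_0 = x and x′_0 = x′. Then

$$2^{-j}\bigl(q(x')-q(x)\bigr)=\sum_i 2^i\bigl(z(x'_i)-z(x_i)\bigr),$$

where the sum stops just below the anchor. Call x′ a *candidate* for x if this vector lies in 11·conv Z. The candidates can be found from Z, the digits, and the reduced tree with its crowded nodes marked. Neither the norm nor the value of j is needed.

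Every node close to x is a candidate, since its vector has norm at most 20.5. The vectors of the candidates have norm at most 33 and are at least 1/2 apart. So x has at most 133^d candidates.

*The links.* The two tours have 2n directed links, a common link being counted twice. Each city carries four link *ends*, a head and a tail for each tour.

For a link u→v, choose j with 8·2^j < ‖u−v‖ ≤ 16·2^j. The ancestors x and x′ of u and v at level j exist, are distinct, and are close. Let the tail end climb the tree from u and stop at x. Let the head end climb from v and stop at x′.

An end that reaches a node (w,i) starts within 2^{i+1} of w and belongs to a link longer than 8·2^i. By Lemma 1, at most K = 4·3^d ends reach any node.

*The code.* Order the children at each node. This orders the nodes and the leaves, and hence the candidates and the ends. We record:

1. the set Z, the ordered reduced tree with its crowded nodes marked, and the digits;
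2. for each link, the node x at which its tail end stops, and the position of x′ among the candidates for x;
3. for each link, the position of its tail end among the ends reaching x, and of its head end among those reaching x′.

Items 1 and 2 determine x and x′ for every link. Now process the reduced tree from the leaves upward. A leaf has its own four ends. The ends reaching any other node are those that reached its children without stopping there. Item 3 identifies the ends that stop at the node, and the link to which each belongs. We thus recover both tours as circuits on the leaves, so the code determines the isomorphism class of (s,s′).

There are at most 4^k ordered rooted trees with k nodes. Item 1 therefore has at most 2^{3dn}·2^{O(n)}·41^{12dn} values. List the links in the order of their nodes x. There are at most 2^{14n} ways to distribute 2n links among at most 12n nodes, and the remaining data have at most (133^d K²)^{2n} values. The product is 2^{O(dn)}. QED

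## IV. Forced Changes

All our parameter sets are invariant under renaming of the cities.

**Definition:** A tour s′ is a *forced change* of s if, for some parameter in the set, s′ is the only tour cheaper than s. We write F(s) for the set of forced changes of s.

**Lemma 2:** If N is exact, then F(s) ⊆ N(s). The number |F(s)| does not depend on s, and it is at least the number of isomorphism classes of pairs (t,t′) with t′ ∈ F(t).

**Proof:** If N(s) omits a forced change, then s is locally but not globally optimal for the corresponding parameter. The other assertions follow by renaming the cities so that t becomes s. QED

**Definition:** The union G = s ∪ s′ of two distinct tours is a *twin graph* if it has no other Hamiltonian circuit. The links of s∖s′ are *red*, and those of s′∖s are *blue*.

**Definition:** A *packing* of a graph in X consists of points p_v ∈ X and radii r_v > 0 such that ‖p_u−p_v‖ ≥ r_u+r_v for all u ≠ v, with equality exactly when u and v are adjacent.

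**Lemma 3:** Suppose that the twin graph s ∪ s′ has a packing in X, and that arbitrarily small displacements of the points can make s′ cheaper than s. Then s′ is a forced change of s for X.

**Proof:** Every tour costs at least 2Σr_v, and equality holds only for s and s′. After a sufficiently small displacement, all other tours still cost more than both. QED

We build twin graphs by joining certain cities, the *terminals*, in pairs by *wires*. A wire is a path with at least one inner city, all of whose inner cities have degree two. Every Hamiltonian circuit contains every wire.

Let R and R′ be perfect matchings of the terminals. A partial pairing Q is *open* if neither of the multigraphs R+Q and R′+Q has a circuit. A complete pairing is *good* if each of them is a single circuit.

**Lemma 4:** Let Q be open, with 2k terminals unpaired. If k ≥ 2, any unpaired terminal has at least 2k−3 partners that keep the pairing open. If k = 1, adding the last pair gives a good pairing.

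**Proof:** Each of R+Q and R′+Q consists of k disjoint paths whose ends are the unpaired terminals. A terminal need only avoid the far ends of its two paths. If k = 1, the last pair closes both paths. QED

A *ring graph* consists of an even circuit of terminals, colored alternately red and blue, together with wires whose pairing is good for the two color classes. It is a twin graph, because a Hamiltonian circuit must consist of the wires and one of the two perfect matchings of the ring.

We draw ring graphs with cubes in R^M, that is, with closed balls of the norm ‖·‖_∞. Two cubes *abut* if their centers differ in just one coordinate, and by the sum of the radii. The *grid of mesh* μ is the usual graph on μZ^M. To *dress* a path or circuit in the grid of mesh 6λ, put a cube of radius 2λ at each vertex and a cube of radius λ at the midpoint of each edge.

When disjoint paths or circuits of this grid are dressed, consecutive cubes abut and all other pairs are disjoint. Indeed, two vertices are at least 6λ apart, two midpoints are at least 3λ apart, and a vertex is at least 6λ from the midpoint of any edge not containing it.

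**Definition:** A *layout* consists of a circuit in the grid of mesh 60, called the ring, and a family of disjoint paths in the grid of mesh 6. The vertices and edge midpoints of the ring are its terminals. We require:

* (L1) The paths join the terminals in pairs. The pairing is good for the two perfect matchings formed by consecutive terminals of the ring.
* (L2) Each path begins and ends with disjoint straight pieces of length 24, its *stubs*. A point of a path is at ‖·‖_∞-distance less than 24 from a terminal only if it lies on the stub at that terminal.

Dress the ring, with radii 20 and 10, and the paths, with radii 2 and 1. Discard the path cubes whose centers lie in ring cubes. At a terminal of radius 20, the first remaining cube of the stub has radius 1 and is at distance 21. At a terminal of radius 10, it has radius 2 and is at distance 12. In both cases it abuts the terminal's cube. By (L2), no other path cube meets a ring cube.

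The abutting pairs therefore form a ring graph, and all other pairs of cubes are disjoint. All centers and radii are integral.

**Lemma 5:** Take a layout in R^M and unit vectors z_1,…,z_M in X. Suppose that ‖Σy_i z_i‖ ≥ 0.99‖y‖_∞ whenever y is the difference of two centers. Let s ∪ s′ be the ring graph of the layout, with its wires lengthened by any numbers of cities. Then s′ is a forced change of s for X.

**Proof:** Map each center y to Σy_i z_i and keep its radius. Abutting cubes go to touching balls, since the z_i are unit vectors. Two disjoint cubes whose radii sum to ρ ≤ 40 have centers at least ρ+1 apart. Their images are at distance at least 0.99(ρ+1) > ρ. This gives a packing of the ring graph.

Each wire contains a ball of radius 1 whose center lies on the segment between the centers of its two neighbors. Replace it by k balls of radius 1/k placed consecutively along that diameter. They lie inside the old ball, so they touch only their neighbors along the wire. This lengthens the wire by k−1 cities.

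Finally, a terminal of radius 10 lies midway between its two neighbors on the ring. Sliding it toward its blue neighbor shortens a blue link and lengthens a red one. Its third link is common to s and s′. Lemma 3 now applies. QED

The next two lemmas are proved in the appendix.

**Lemma 6:** (a) For each q ≥ 3 there is a layout in R² with 2q+2 wires and at most 100q cubes.

(b) For each even h ≥ 2 and each T ≥ 2, there are ((h−1)!)^T layouts in R^{4h+4} with the same ring and different pairings. Each has at most 142Th cubes, and every center has at most six nonzero coordinates.

**Lemma 7:** Let m ≥ 3 be odd, W ≥ 2, and n ≥ (m+21)W+11m. There is a tour s on n cities for which ((W−1)!)^{m−1} tours s′ make s ∪ s′ a twin graph. Each of these graphs has a city with exactly one red link and one blue link.

## V. Lower Bounds on the Size of N(s)

Since the centers in Lemma 6(b) have few nonzero coordinates, the number of coordinates may be exponential in the dimension of X.

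**Lemma 8:** There are absolute constants a > 0 and d_0 such that every normed space of dimension d ≥ d_0 contains M = ⌊2^{ad}⌋ unit vectors z_i with

$$\Bigl\|\sum y_iz_i\Bigr\|\ge 0.99\,\|y\|_\infty$$

for every y having at most twelve nonzero coordinates.

**Proof:** Choose w_1,…,w_M independently and uniformly from the unit ball. Let E be a fixed subspace of dimension at most 11. By the volume bound, the ball of radius 2 in E is covered by at most 801^{11} balls of radius 0.005. If w_i is within 0.99 of E, it is within 0.995 of one of their centers. This event has probability at most 801^{11}(0.995)^d.

For small a and large d_0 we have M ≥ 12 and (801M)^{12}(0.995)^d < 1. Hence there is an outcome in which each w_i is more than 0.99 from the span of any eleven others. Put z_i = w_i/‖w_i‖, which does not decrease these distances. The inequality follows by considering a coordinate of y of largest absolute value. QED

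**Theorem 2:** There are absolute constants c > 0 and n_0 with the following property. Let n ≥ n_0, and let N be exact for some normed space X of dimension d ≥ 2. Then

$$|N(s)|\ge 2^{c\,n\min(d,\log n)}\quad\text{for every tour } s.$$

**Proof:** Consider ring graphs on n cities with a common ring. Each is specified by its pairing and the lengths of its wires. An isomorphism between the corresponding pairs of tours preserves their symmetric difference, which is the ring. It therefore acts as one of the at most 2n symmetries of the ring, and that symmetry carries one specification to the other. By Lemma 2, if Lemma 5 applies to L different specifications, then |N(s)| ≥ L/(2n).

First let z_1, z_2 be an Auerbach basis of a plane in X. Use Lemma 6(a) with q = ⌊n/103⌋. At least 2q+1 cities remain to be added. Give each of the first 2q+1 wires zero or one of them, and give the rest to the last wire. This yields

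$$|N(s)|\ge 4^{\lfloor n/103\rfloor}/n,$$

which proves the theorem for d below any absolute constant.

For larger d, use the vectors of Lemma 8 and the layouts of Lemma 6(b). Let h be the largest even integer with 4h+4 ≤ 2^{ad} and h ≤ n/284, and let T = ⌊n/(142h)⌋. Then T ≥ 2 and Th ≥ n/284. Lengthen one wire in each ring graph to reach n cities. A difference of two centers has at most twelve nonzero coordinates, so Lemma 5 applies and

$$|N(s)|\ge \frac{((h-1)!)^T}{2n}=2^{\Omega(n\log h)}.$$

When d and n exceed suitable absolute constants, log h = Ω(min(d, log n)). QED

For a bound that is sharp in the leading term of the exponent, we pack the graphs of Lemma 7.

**Lemma 9:** Let 1 ≤ p ≤ ∞. Every graph with n ≥ 2 vertices and maximum degree at most four has a packing with equal radii in an ℓ_p space of dimension O(log n). For p < ∞ the centers can be 0–1 vectors, and for p = ∞ the radius can be 1/2.

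**Proof:** Let p < ∞ and w = ⌈2 log n⌉. Two random words of length w over 1024 letters agree in at least w/5 places with probability at most 2^w·1024^{−w/5} ≤ n^{−2}. Hence a ground set of size 1024w has n subsets of size w whose pairwise intersections are smaller than w/5.

Partition the edges into five matchings. Contracting one matching gives a graph of maximum degree at most six, whose vertices we color properly with seven colors. Take seven disjoint copies of the ground set. Give each vertex of the contracted graph a different one of the n subsets, placed in the copy belonging to its color. Each original vertex inherits the incidence vector of its subset. Do this for all five matchings and concatenate the vectors.

Adjacent vertices have Hamming distance 0 in one block and 2w in the other four, for a total of 8w. Nonadjacent vertices have Hamming distance more than 8w/5 in every block. The radius (8w)^{1/p}/2 therefore gives a packing.

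For p = ∞, choose a uniformly random set S of vertices. Give v the coordinate min(2, dist(v,S)), with distance measured in the graph. Adjacent vertices differ by at most 1, and by exactly 1 with probability at least 1/4. Nonadjacent vertices u and v differ by 2 if S contains u but neither v nor any neighbor of v. This has probability at least 1/64. With ⌈128 ln n⌉ independent coordinates, there is an outcome in which all adjacent pairs are at distance 1 and all other pairs at distance 2. QED

**Theorem 3:** There are absolute positive constants c, C and n_0 with the following property. Let n ≥ n_0. Suppose that N is exact for ℓ_p^d, where 1 ≤ p ≤ ∞ and d ≥ C log n, or that N is exact for the parameters with all lengths in {1,2}. Then

$$|N(s)|\ge (cn/\log n)^n\quad\text{for every tour } s.$$

**Proof:** We first show that each s′ of Lemma 7 is a forced change of s. In the geometric cases, pack s ∪ s′ by Lemma 9.

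For p < ∞, take a city v with exactly one red link vu and one blue link vu′. The 0–1 vectors p_u and p_{u′} are distinct and equally far from p_v. So there is a coordinate in which p_v agrees with p_u but not with p_{u′}. Moving p_v slightly toward p_{u′} in this coordinate lengthens the red link and shortens the blue one. Lemma 3 applies.

For p = ∞, take a red link uv. Add a coordinate equal to 1/2 at u, to −1/2 at v, and to 0 elsewhere. This changes no distance. Raising its value at u slightly lengthens uv and no other link, and again Lemma 3 applies.

For lengths in {1,2}, give length 1 to all links of s ∪ s′ except one red link, and length 2 to every other link. Then s costs n+1, and s′ is the only tour of cost n.

By Lemma 2, every neighborhood has at least ((W−1)!)^{m−1} members. Choose m odd and within 1 of log n, and put W = ⌊(n−11m)/(m+21)⌋. Then

$$(m-1)(W-1)=n-O(n/\log n),\qquad \log(W-1)=\log(n/\log n)+o(1).$$

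Since k! ≥ (k/e)^k, we obtain log|N(s)| ≥ n log(n/log n) − O(n). QED

Theorems 1 and 2 together give the size 2^{Θ(n·min(d, log n))} for every normed space of dimension d ≥ 2. Theorem 1 also shows that the dimension in Theorem 3 cannot be lowered to o(log n).

## Appendix: The Construction of Twin Graphs

**Proof of Lemma 6(a):** The ring is the boundary of the rectangle [0,60q]×[0,60]. Its terminals are b_i = (30i,0) and t_i = (30i,60) for 0 ≤ i ≤ 2q, the point g = (0,30), and the point (60q,30). Draw the following paths, each straight between the points listed:

1. g, (30,30), b_1;
2. b_2, (60,36), (30,36), t_1;
3. t_0, (0,90), (60,90), t_2;
4. the reflections of paths 1–3 in the vertical line through (30q,0);
5. b_i, t_i, for 3 ≤ i ≤ 2q−3;
6. b_0, (0,−30), (60q,−30), b_{2q}.

The coordinates show that these 2q+2 paths are disjoint and satisfy (L2). Their total length is 180q+300. With the 4q+4 terminals, this gives at most 64q+104 ≤ 100q cubes.

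To check (L1), write ∼ for a wire and start at b_0. The two matchings of the ring give the routes

$$b_0-g\sim b_1-b_2\sim t_1-t_0\sim t_2-t_3\sim b_3-b_4\ \cdots,$$

$$b_0-b_1\sim g-t_0\sim t_2-t_1\sim b_2-b_3\sim t_3-t_4\ \cdots.$$

Each visits all seven terminals at the left end. Each matching contains exactly one of b_ib_{i+1} and t_it_{i+1} for every i, so both routes go on through all the paths of item 5. At the right end, each follows in reverse the reflection of one of the two displayed beginnings. It arrives at b_{2q}, and path 6 closes it into a single circuit. QED

**Proof of Lemma 6(b):** Name the coordinate vectors e_0, e_1,…,e_h and f_{i,k}, where 0 ≤ i ≤ 2 and 1 ≤ k ≤ h+1. Let π_1,…,π_h be the first h terms of the sequence

$$e_1,\ e_1+e_2,\ e_2,\ e_2+e_3,\ e_3,\ \dots$$

The points 60(te_0+π_j), for 1 ≤ t ≤ T and 1 ≤ j ≤ h, carry a copy of the T×h rectangular grid graph. Since h is even and T ≥ 2, this graph has a Hamiltonian circuit. Take it as the ring and orient it.

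Let *row* t consist of the h points with index t and the midpoint following each of them on the ring. A terminal of row t has e_0-coordinate within 30 of 60t. It has at most two other nonzero coordinates, each positive and at most 60.

We pair the terminals in T stages, starting from the empty pairing. At stage t, form a list consisting of the two terminals left over from the previous stage, if t > 1, followed by row t. While the list has at least four members, pair its first member with another so that the pairing stays open, and remove both. At the end of stage T, pair the last two terminals as well.

By Lemma 4 the resulting pairing is good, and each stage offers at least

$$(2h-3)(2h-5)\cdots 1\ge (h-1)!$$

choices. Different sequences of choices give different pairings. Terminals left over from a stage are paired in the first two steps of the next. Hence stage t makes at most h+1 pairs, all within rows t−1 and t.

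Let {u,v} be the k-th pair of stage t, and put f = f_{t mod 3, k}. Its path runs straight from u to u+30f, then to v+30f by correcting one coordinate at a time, and then straight to v.

Paths with different vectors f are disjoint, because every interior point of a path has a positive f-coordinate. Paths with the same f come from stages at least three apart. They are disjoint because the e_0-coordinates used at stage t lie in [60t−90, 60t+30].

The middle part of a path is at least 30 from every terminal. Each end part is at least 30 from every terminal but its own. This proves (L2).

Every point of a path has at most six nonzero coordinates. A path has length at most 30+120+240+30 = 420, so it contributes at most 140 cubes. There are Th paths and 2Th terminals, and hence at most 142Th cubes. QED

**Proof of Lemma 7:** Take disjoint layers V_1,…,V_m of W cities each, and fix a city v_i ∈ V_i. For 1 ≤ i < m, choose a path A_i from v_i to v_{i+1} that alternates between V_i and V_{i+1} and visits all their cities. Color it red if i is odd and blue if i is even.

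Attach *outer* links to the layer cities so that each has two red and two blue links. There is one red outer link at each end of each red path, and there are two at each city of V_m. The blue outer links are placed in the same way, with V_1 in place of V_m. Each color has D = 2W+m−1 outer links, an even number. Index those of each color by the integers modulo D.

For each j, add a path of seven new terminals x_1^j,…,x_7^j. Its links are alternately blue and red, beginning with blue. Let the j-th red outer link end at x_1^j, and the j-th blue outer link at x_7^j. These eight links form *strand* j.

Each terminal now has one red and one blue link. The links of either color form paths that cover the layers and match the terminals. Call these matchings R and R′.

Pair x_2^j with x_5^{j+1}, and x_3^j with x_6^{j+1}, for all j. In the two colors, the components containing these pairs are the paths

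$$x_4^{j+1}\,x_5^{j+1}\,x_2^j\,x_3^j\,x_6^{j+1}\,x_7^{j+1}
\qquad\text{and}\qquad
x_1^j\,x_2^j\,x_5^{j+1}\,x_6^{j+1}\,x_3^j\,x_4^j .$$

The partial pairing is therefore open, and Lemma 4 extends it to a good pairing. Join each pair by a wire with one inner city. We have used mW+21D/2 ≤ (m+21)W+11m cities, and we put any remaining cities on one wire. The red links and the wires form a tour s. The blue links and the wires form a tour s′.

Let H be any Hamiltonian circuit of s ∪ s′. It contains all the wires, so it uses exactly one colored link at each terminal. In each strand it therefore uses either precisely the red links or precisely the blue links.

If strand j were red and strand j+1 blue, the links x_2^jx_3^j and x_5^{j+1}x_6^{j+1} would form, with two wires, a circuit that misses the layers. Since the indices are cyclic, all strands have the same color.

Suppose they are red. The blue links at V_1 are outer and hence unused, so H contains A_1. Every city of V_2 now has two red links in H, so H avoids A_2. No blue link is then available at V_3, so H contains A_3. Continuing in this way gives H = s.

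Suppose instead that they are blue. Every city of V_1 has two blue outer links in H, so H avoids A_1. It must then contain A_2, avoid A_3, and so on, which gives H = s′. Thus s ∪ s′ is a twin graph.

Finally, each of the (m−1)/2 blue paths can be chosen in ((W−1)!)² ways with its ends fixed. These choices do not affect R or R′, so the same wires and the same tour s serve for all of them. They give ((W−1)!)^{m−1} different tours s′. QED
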